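# Optimization-Derived Learning with a Short Joint Convergence Proof for Training and Hyper-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel Meta Optimization (BMO) learns the parameters of a non-expansive operator by unrolling a fixed-point iteration that is mixed with a vanishing gradient step. Liu et al. (2022) proved that its training and hyper-training variables converge jointly, even when the fixed points are not unique. We give a short proof of this result. A single distance inequality, together with the fact that step lengths are almost decreasing, bounds the squared fixed-point residual by $O(k^{-1/2})$ uniformly in the parameters. The original theorem states $O(k^{-1/8}\sqrt{\ln k})$. Optimality then follows from the same inequality and an elementary lemma on real sequences. That lemma also gives the convergence of stationary points.

## 1. Introduction

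Optimization-Derived Learning (ODL) builds a model from an iterative algorithm with learnable parameters. Training runs the algorithm towards a fixed point, and hyper-training chooses the parameters so that this fixed point has small loss. Only finitely many training steps can be unrolled, so one needs to know whether solutions of the unrolled problem approach solutions of the exact one.

Liu et al. (2022) showed that they do for BMO. The difficulty lies in the training iteration. Its last iterate must become feasible uniformly in the parameters, and it must also approach the best fixed points for a loss that is merely convex. This paper gives a short argument for both properties.

### 1.1. Related Works

The analysis of Liu et al. (2022) adapts that of Bi-level Descent Aggregation (Liu et al., 2021). Their theorem on the training iteration rests on five lemmas and two propositions. Convergence is proved by a two-case argument after Cabot (2005), with an auxiliary index sequence and a separate treatment of cluster points in each case. The rate is proved independently, by a weighted summation of squared steps followed by a second summation over windows of length $k^{1/4}$. The journal version (Liu et al., 2023) states the same rate and refers back to this proof. Chen et al. (2025) improve the rates for descent aggregation, but their lower level is a minimization problem with quadratic growth.

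Our tools are classical. Ogura and Yamada (2003) studied merely convex minimization over a bounded fixed-point set. We prove feasibility first and then apply a threshold argument, as do Helou and Simões (2017, Propositions 2 and 3); our Lemma A.1 isolates their argument. Averaging over the second half of a trajectory is a standard way to obtain last-iterate rates (see, e.g., Davis and Yin, 2016), and Bravo et al. (2019) give general residual bounds for inexact Krasnoselskii-Mann iterations. The passage from training to hyper-training is the argument of Liu et al. (2021, Theorem 1). The convergence of differentiated contractive iterations goes back to Gilbert (1992) and Beck (1994). None of these results is invoked in our proofs.

### 1.2. Our Contributions

Our contribution is a shorter route to the three theorems of Liu et al. (2022). Like the original proof, it uses a distance inequality and a comparison of consecutive steps. We prove simple forms of both, and show that most of the remaining work can be removed.

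- **The rate.** The distance inequality gives one small residual at some time in $[k/2,k]$. This forces a small step at time $k$, and the same inequality turns that step back into a small residual. The weighted summation and the second window disappear, and the rate improves.
- **Optimality.** Once the rate is known, every cluster point is feasible. The auxiliary index sequence, its two cases and the summability estimates are then unnecessary.
- **Stationarity.** After centering the iteration at its fixed point, the error and its derivative each satisfy a one-line recursion. No Lipschitz condition on the derivatives of the operator is needed.

## 2. The Algorithmic Framework

This section recalls the model and the algorithm of Liu et al. (2022).

### 2.1. Generalized Krasnoselskii-Mann Scheme

Let $u\in U\subseteq\mathbb R^n$ be the training variable and $\omega\in\Omega\subseteq\mathbb R^p$ the hyper-training variable. Given an operator $\mathcal D(\cdot,\omega):\mathbb R^n\to\mathbb R^n$ and $\alpha\in(0,1)$, put

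$$\mathcal T(u,\omega)=(1-\alpha)u+\alpha\mathcal D(u,\omega).$$

The two operators have the same fixed points. Each $\omega$ comes with a symmetric matrix $H_\omega\succ0$. We write $\|u\|_{H}=\langle u,Hu\rangle^{1/2}$, and $|\cdot|$ for the Euclidean norm.

### 2.2. Bilevel Meta Optimization

For a loss $\ell$, the bilevel problem is

$$\min_{\omega\in\Omega}\varphi(\omega),\qquad \varphi(\omega):=\inf\{\ell(u,\omega): u\in\mathrm{Fix}(\mathcal T(\cdot,\omega))\cap U\}.\tag{1}$$

Fix $\mu\in(0,1)$, let $g(u,\omega)=H_\omega^{-1}\nabla_u\ell(u,\omega)$, and define

$$F_\sigma(u,\omega)=\mathrm{Proj}_{U,H_\omega}\Big(\mu\big(u-\sigma g(u,\omega)\big)+(1-\mu)\mathcal T(u,\omega)\Big),$$

where the projection is taken in $\|\cdot\|_{H_\omega}$. BMO starts from a given $u^0\in\mathbb R^n$ and uses the step size $s/(k+1)$ to compute $u^k$. That is,

$$u^{k+1}(\omega)=F_{\sigma_k}(u^k(\omega),\omega),\qquad \sigma_k:=\frac{s}{k+2}.\tag{2}$$

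Hyper-training minimizes $\varphi_K(\omega):=\ell(u^K(\omega),\omega)$ in place of $\varphi$.

## 3. Joint Convergence Analysis

The theorems below carry the same numbers as in Liu et al. (2022). Complete proofs are in Appendix A.

### 3.1. Approximation Quality and Convergence

**Assumption 3.1.** The set $\Omega$ is compact. The set $U$ is compact and convex, and meets $\mathrm{Fix}(\mathcal T(\cdot,\omega))$ for every $\omega\in\Omega$. The loss is continuous on $\mathbb R^n\times\Omega$ and satisfies $\ell\ge M_0$. Each $\ell(\cdot,\omega)$ is convex with $L_\ell$-Lipschitz gradient.

**Assumption 3.2.** There are matrices $H_{ub},H_{lb}$ such that $H_{ub}\succeq H_\omega\succeq H_{lb}\succ0$ on $\Omega$. Each $\mathcal D(\cdot,\omega)$ is non-expansive in $\|\cdot\|_{H_\omega}$.

Throughout the paper, $0<s<\lambda_{\min}(H_{lb})/L_\ell$.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for every $\omega\in\Omega$,*

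$$\mathrm{dist}\big(u^k(\omega),\mathrm{Fix}(\mathcal T(\cdot,\omega))\big)\to0\qquad\text{and}\qquad \ell(u^k(\omega),\omega)\to\varphi(\omega).$$

*Moreover, there is $C>0$ such that for all $\omega\in\Omega$ and $k\ge1$,*

$$\|u^k(\omega)-\mathcal T(u^k(\omega),\omega)\|_{H_{lb}}^2\le \frac{C}{\sqrt k}\le C\sqrt{\frac{1+\ln(1+k)}{k^{1/4}}}.$$

The last expression is the bound in the original theorem. Because $C$ does not depend on $\omega$, we may let $\omega$ vary with $k$.

**Theorem 3.2.** *Suppose in addition that $\mathcal T$ has closed graph as a map on $U\times\Omega$. Let $\omega^K\in\Omega$ minimize $\varphi_K$, exactly or up to an error tending to zero. Then:*

1. *Every limit point $(\bar u,\bar\omega)$ of $(u^K(\omega^K),\omega^K)$ solves (1). That is, $\bar u=\mathcal T(\bar u,\bar\omega)$ and $\ell(\bar u,\bar\omega)=\varphi(\bar\omega)=\inf_\Omega\varphi$.*
2. *$\inf_\Omega\varphi_K\to\inf_\Omega\varphi$.*

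### 3.2. Stationary Analysis

For stationary points the projection is dropped and the operator is contractive. Differentiability in $\omega$ is meant on a neighborhood of $\Omega$.

**Assumption 3.3.** The set $\Omega$ is compact, $U=\mathbb R^n$, and $\ell$ is $C^2$. For $\omega\in\Omega$, the function $\ell(\cdot,\omega)$ is convex with $L_\ell$-Lipschitz gradient.

**Assumption 3.4.** The maps $\mathcal D$ and $\omega\mapsto H_\omega$ are $C^1$. For $\omega\in\Omega$, the operator $\mathcal D(\cdot,\omega)$ is a contraction in $\|\cdot\|_{H_\omega}$, with a factor that may depend on $\omega$.

**Theorem 3.3.** *Under Assumptions 3.2–3.4, $\nabla\varphi_K\to\nabla\varphi$ uniformly on $\Omega$. If $\omega^K\in\Omega$ and $|\nabla\varphi_K(\omega^K)|\to0$, then every limit point $\bar\omega$ of $(\omega^K)$ satisfies $\nabla\varphi(\bar\omega)=0$.*

**Remark 1.** We have written out three conditions that the original proofs use but the original theorem statements omit.

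- The fixed-point set meets $U$. Their Propositions A.1 and A.2 assume this.
- The graph of $\mathcal T$ is closed jointly in $(u,\omega)$. Their Proposition A.3 passes to the limit in both variables.
- The data are $C^1$ in $\omega$. Their Proposition A.4 uses continuity of the derivative of the fixed point, and differentiates with $H_\omega$ held constant.

Appendix B shows that the corresponding statements are false without these conditions.

## 4. Conclusions

The approximation theorems for BMO follow from one distance inequality, one comparison of consecutive steps, and a lemma on real sequences. Proving the residual bound first shortens the proof of optimality, and the direct proof of that bound gives a better exponent. The same lemma handles the stationary analysis.

## References

Bauschke, H. H. and Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

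Beck, T. Automatic differentiation of iterative processes. *J. Comput. Appl. Math.*, 1994.

Bravo, M., Cominetti, R., and Pavez-Signé, M. Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces. *Math. Program.*, 2019. arXiv:1705.09340.

Cabot, A. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. *SIAM J. Optim.*, 15(2):555–572, 2005.

Chen, Z., Xu, X., Ying, S., and Zeng, T. Riemannian bilevel optimization with gradient aggregation. arXiv:2510.15305, 2025.

Davis, D. and Yin, W. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

Gilbert, J. C. Automatic differentiation and iterative processes. *Optim. Methods Softw.*, 1992.

Helou, E. S. and Simões, L. E. A. ε-subgradient algorithms for bilevel convex optimization. arXiv:1703.02648, 2017.

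Liu, R., Mu, P., Yuan, X., Zeng, S., and Zhang, J. A general descent aggregation framework for gradient-based bi-level optimization. arXiv:2102.07976, 2021.

Liu, R., Liu, X., Zeng, S., Zhang, J., and Zhang, Y. Optimization-derived learning with essential convergence analysis of training and hyper-training. *ICML*, 2022. arXiv:2206.07875.

Liu, R., Liu, X., Zeng, S., Zhang, J., and Zhang, Y. Hierarchical optimization-derived learning. arXiv:2302.05587, 2023.

Ogura, N. and Yamada, I. Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping. *Numer. Funct. Anal. Optim.*, 2003.

# Appendices

## A. Detailed Proofs

We use two textbook facts, valid for any inner product on $\mathbb R^n$ (Bauschke and Combettes, 2011, Propositions 4.8 and 4.33, Corollary 18.16):

- The projection onto a nonempty closed convex set is non-expansive.
- If $f$ is convex with $L$-Lipschitz gradient, then $I-\sigma\nabla f$ is non-expansive for $0\le\sigma\le2/L$.

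In the $H_\omega$ inner product, the gradient of $\ell(\cdot,\omega)$ is $g(\cdot,\omega)$, and its Lipschitz constant is at most $L_\ell/\lambda_{\min}(H_{lb})$. Hence $I-\sigma g(\cdot,\omega)$ and $F_\sigma(\cdot,\omega)$ are non-expansive in $\|\cdot\|_{H_\omega}$ for $0\le\sigma\le s$.

**Lemma A.1.** *Let $a_k\ge0$ satisfy $a_{k+1}\le a_k+o(1)$. Suppose that for each $\varepsilon>0$ there is $\delta>0$ such that $a_{k+1}\le a_k-\delta\sigma_k$ for all large $k$ with $a_k\ge\varepsilon$. Then $a_k\to0$.*

*Proof.* Given $\varepsilon$, we have $a_{k+1}\le\max\{a_k-\delta\sigma_k,\,2\varepsilon\}$ from some index $m$ on. By induction, $a_k\le\max\{a_m-\delta\sum_{j=m}^{k-1}\sigma_j,\,2\varepsilon\}$. Since $\sum_j\sigma_j=\infty$, this bound is eventually $2\varepsilon$. $\square$

### A.1. Approximation Quality and Convergence

Fix $\omega$ and drop it from the notation. Norms and distances refer to $H_\omega$. Let $\hat{\mathcal S}$ be the set of minimizers of $\ell$ on $\mathrm{Fix}(\mathcal T)\cap U$, which is nonempty and compact. For $k\ge1$ we have $u^k\in U$, and we denote the residual and the step by

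$$r_k=\|u^k-\mathcal Tu^k\|,\qquad d_k=\|u^{k+1}-u^k\|.$$

The following constants do not depend on $\omega$:

$$c=\frac{(1-\mu)(1-\alpha)}{\alpha},\qquad \Delta=\mathrm{diam}_{H_{ub}}U,\qquad M=\sup_{U\times\Omega}\|g(u,\omega)\|_{H_\omega},\qquad B=2\Big(\max_{U\times\Omega}\ell-M_0\Big)+sM^2.$$

Here $M$ is finite because $M_0\le\ell(u-\nabla\ell(u)/L_\ell)\le\ell(u)-|\nabla\ell(u)|^2/(2L_\ell)$.

**Lemma A.2.** *For $z\in\hat{\mathcal S}$ and $k\ge1$,*

$$\|u^{k+1}-z\|^2-\|u^k-z\|^2+c\,r_k^2\;\le\;-2\mu\sigma_k\big(\ell(u^k)-\varphi\big)+M^2\sigma_k^2\;\le\;B\sigma_k.\tag{3}$$

*Proof.* Write $u=u^k$. Expanding the square and using convexity of $\ell$ gives

$$\|u-\sigma_kg(u)-z\|^2\le\|u-z\|^2-2\sigma_k(\ell(u)-\varphi)+M^2\sigma_k^2.$$

Since $\mathcal D$ is non-expansive and fixes $z$,

$$\|\mathcal Tu-z\|^2=(1-\alpha)\|u-z\|^2+\alpha\|\mathcal Du-z\|^2-\alpha(1-\alpha)\|u-\mathcal Du\|^2\le\|u-z\|^2-\tfrac{1-\alpha}{\alpha}r_k^2.$$

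Add these with weights $\mu$ and $1-\mu$. The resulting left side is at least $\|u^{k+1}-z\|^2$, because $\|\cdot\|^2$ is convex and the projection is non-expansive and fixes $z$. The second inequality in (3) follows from the definition of $B$. $\square$

**Proof of Theorem 3.1.**

*The rate.* Fix $z\in\hat{\mathcal S}$ and average (3) over the integer indices in $[k/2,k]$. There are at least $k/2$ of them, their step sizes are at most $2s/k$, and the distances telescope. So some $j\in[k/2,k]$ satisfies

$$c\,r_j^2\le\frac{2(\Delta^2+Bs)}{k}.$$

Since $u^j\in U$, the definition of $F_\sigma$ gives $d_j\le r_j+M\sigma_j$. It also gives $\|F_\sigma u-F_\tau u\|\le M|\sigma-\tau|$ on $U$, so for $i\ge1$,

$$d_{i+1}\le\|F_{\sigma_{i+1}}u^{i+1}-F_{\sigma_{i+1}}u^{i}\|+\|F_{\sigma_{i+1}}u^{i}-F_{\sigma_i}u^{i}\|\le d_i+M(\sigma_i-\sigma_{i+1}).$$

Telescoping yields $d_k\le r_j+2M\sigma_j=O(k^{-1/2})$. Now apply (3) at the index $k$ itself:

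$$c\,r_k^2\le\|u^k-z\|^2-\|u^{k+1}-z\|^2+B\sigma_k\le2\Delta d_k+B\sigma_k=O(k^{-1/2}).$$

The implied constants depend only on $c,\Delta,M,B,s$. As $H_{lb}\preceq H_\omega$, this proves the uniform bound.

*The limits.* Let $a_k=\mathrm{dist}(u^k,\hat{\mathcal S})^2$. Taking $z$ nearest to $u^k$ in (3) gives

$$a_{k+1}\le a_k-\sigma_k\Big(2\mu\big(\ell(u^k)-\varphi\big)-M^2\sigma_k\Big)\le a_k+B\sigma_k.\tag{4}$$

To apply Lemma A.1, we need only consider those $\varepsilon>0$ for which $a_k\ge\varepsilon$ infinitely often. By compactness, the lower limit of $\ell(u^k)$ along these indices equals $\ell(\tilde u)$ for some cluster point $\tilde u\in U$ of the corresponding iterates. This point is fixed by $\mathcal T$ because $r_k\to0$, and it lies outside $\hat{\mathcal S}$ because $a_k\ge\varepsilon$. Hence $\delta:=\mu(\ell(\tilde u)-\varphi)>0$, and (4) gives $a_{k+1}\le a_k-\delta\sigma_k$ for all large such $k$.

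By Lemma A.1, $a_k\to0$. Both limits follow, since $\hat{\mathcal S}\subseteq\mathrm{Fix}(\mathcal T)$, $\ell=\varphi$ on $\hat{\mathcal S}$, and $\ell$ is uniformly continuous on $U$. $\square$

**Proof of Theorem 3.2.** Take a subsequence along which $(u^K(\omega^K),\omega^K)\to(\bar u,\bar\omega)\in U\times\Omega$. The uniform rate gives $\mathcal T(u^K(\omega^K),\omega^K)\to\bar u$, so $\bar u=\mathcal T(\bar u,\bar\omega)$ by closedness. For every $\omega\in\Omega$, with limits taken along the subsequence,

$$\inf_\Omega\varphi\le\varphi(\bar\omega)\le\ell(\bar u,\bar\omega)=\lim\varphi_K(\omega^K)\le\lim\varphi_K(\omega)=\varphi(\omega).$$

Taking the infimum over $\omega$ proves the first claim, and proves the second along the subsequence. By compactness, every subsequence contains one of this kind, so the second claim holds for the whole sequence. $\square$

### A.2. Stationary Analysis

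**Proof of Theorem 3.3.** We use $\|\cdot\|_{H_\omega}$ on $\mathbb R^n$, the Euclidean norm on $\mathbb R^p$, and the induced operator norms.

The contraction $\mathcal T(\cdot,\omega)$ has a unique fixed point $u^*(\omega)$, and $\varphi(\omega)=\ell(u^*(\omega),\omega)$. Since $I-\partial_u\mathcal T$ is invertible, $u^*$ is $C^1$ by the implicit function theorem. At boundary points of $\Omega$, derivatives refer to the local implicit function. The error $e^k=u^k-u^*$ satisfies

$$e^{k+1}=G(e^k,\omega,\sigma_k),\qquad G(e,\omega,\sigma):=F_\sigma(u^*(\omega)+e,\omega)-u^*(\omega).$$

The map $G$ is $C^1$, and $G(0,\omega,0)=0$ identically in $\omega$. Therefore $\partial_\omega G(0,\omega,0)=0$ as well.

For $\sigma\in[0,s]$, the map $F_\sigma(\cdot,\omega)$ is a strict convex combination of a non-expansive map and a contraction. Thus $\|\partial_eG\|<1$ for all $e$. By continuity, $\|\partial_eG\|\le q$ for some $q\in(0,1)$ on the compact set where $\|e\|\le1$, $\omega\in\Omega$ and $\sigma\in[0,s]$. Integrating along the segment from $0$ to $e$ gives

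$$\|G(e,\omega,\sigma)\|\le\|e\|-(1-q)\min\{\|e\|,1\}+\|G(0,\omega,\sigma)\|.$$

The right side is increasing in $\|e\|$, and its last term tends to zero with $\sigma$, uniformly on $\Omega$. So $a_k:=\max_\Omega\|e^k\|$ satisfies

$$a_{k+1}\le a_k-(1-q)\min\{a_k,1\}+o(1),$$

and $a_k\to0$ by Lemma A.1.

Let $b_k:=\max_\Omega\|\partial_\omega e^k\|$. Once $a_k\le1$, the chain rule gives

$$b_{k+1}\le q\,b_k+\max_\Omega\|(\partial_\omega G)(e^k,\omega,\sigma_k)\|=q\,b_k+o(1),$$

because $\partial_\omega G$ is uniformly continuous on the compact set above and vanishes at $(0,\omega,0)$. Lemma A.1 gives $b_k\to0$.

Thus $u^k\to u^*$ and $\partial_\omega u^k\to\partial_\omega u^*$ uniformly on $\Omega$. It follows that

$$\nabla\varphi_k=(\partial_\omega u^k)^\top\nabla_u\ell(u^k,\omega)+\nabla_\omega\ell(u^k,\omega)$$

converges uniformly to the continuous function $\nabla\varphi$. Along any subsequence with $\omega^K\to\bar\omega$, we obtain $\nabla\varphi(\bar\omega)=\lim\nabla\varphi_K(\omega^K)=0$. $\square$

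## B. Detailed Examples for Remark 1

These examples play no part in the proofs. If the fixed-point set misses $U$, then $\varphi(\omega)=+\infty$ while $\ell(u^k,\omega)$ stays bounded, so Theorem 3.1 fails. In the remaining examples $n=p=1$, and all assumptions displayed in the corresponding original theorem hold.

### B.1. Joint Closedness

Take $U=[0,1]$, $\Omega=[0,\frac12]$, $H_\omega=1$, $u^0=1$ and $\ell=(u-1)^2-\omega$. Let $\mathcal D(u,\omega)=(1-\omega)u$ for $\omega>0$, and $\mathcal D(u,0)=0$. The only fixed point is $0$, so $\inf\varphi=\frac12$.

For $\omega>0$, each step lowers $u$ by at most $\omega$, which gives $\varphi_K(\omega)\le K^2\omega^2-\omega$. Also $\varphi_K(\omega)\ge-\omega$ on $\Omega$, and $\varphi_K$ is continuous away from $0$. Hence every $\varphi_K$ attains a negative minimum, and $\inf\varphi_K\not\to\inf\varphi$.

### B.2. Continuous Differentiability

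Take $U=\mathbb R$, $\Omega=[-1,1]$ and $u^0=0$. The functions $f$ and $h$ below are extended continuously at $0$, and are then differentiable everywhere.

*The operator.* Let $H_\omega=1$, $\ell=(u-1)^2$ and $\mathcal D(u,\omega)=f(\omega):=\omega/2+\omega^2\sin(1/\omega)$. Each $\varphi_K$ is a polynomial in $f(\omega)$, so it is stationary at every zero of $f'$. These zeros accumulate at $0$, whereas $\varphi=(f-1)^2$ has $\varphi'(0)=-1$.

*The metric.* Let $\mathcal D=0$, $\ell=\frac12(u-1)^2+\omega$ and $H_\omega^{-1}=h(\omega):=2+\omega^2\sin(\omega^{-2})\in[1,3]$, with $s<\frac13$. Then $\varphi'\equiv1$. The iteration is

$$u^{k+1}=\big(1-(1-\mu)\alpha-\mu\sigma_kh\big)u^k+\mu\sigma_kh,$$

and the coefficient of $u^k$ is positive. Induction gives $0\le u^K<1$ and $\partial u^K/\partial h>0$ for $K\ge1$. Thus $\varphi_K=P_K(h(\omega))+\omega$ for a polynomial $P_K$ with $P_K'<0$ on $[1,3]$. As $\omega\downarrow0$, the derivative $h'$ is unbounded above and below, so $\varphi_K'$ has zeros arbitrarily close to $0$. Stationary points of $\varphi_K$ can therefore converge to $0$, which is not stationary for $\varphi$.
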